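# A strongly convergent self-adaptive method for split common fixed-point systems, with rates governed by singular values

Claude

*Autonomous unpublished manuscript*

**Abstract** Gebrie and Bedane proved weak convergence of a self-adaptive method for the consistent generalized split system of common fixed-point problem of averaged mappings in Hilbert spaces. We give a method that converges strongly for all nonexpansive mappings and needs no norms or singular values of the linear operators. After $n$ iterations its residual in the range space is $o(\mathcal E_{n/500}/\sqrt n)$, where $\mathcal E_t$ is an explicit function of the singular values of the stacked linear operator. Singular values of order $j^{-\alpha}$ give $o(n^{-1/2-\alpha})$, with no regularity assumption on the fixed-point sets. For every single operator into an infinite-dimensional space, with two range mappings, the worst-case estimate is optimal among deterministic methods, up to absolute constants in the factor and in the index of $\mathcal E$. For metric projections, a variant with prescribed tolerances gains a further factor $n^{-1/2}$. The bounds count operator evaluations: the methods also solve finite-dimensional convex programs of growing size.

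**Mathematics Subject Classification** 47H09 · 47J25 · 65K10 · 90C25 · 90C60

## 1 Introduction

Split inverse problems couple constraints on an unknown with constraints on linear measurements of it. Let $H_1,H_2$ be real Hilbert spaces, let $U_i:H_1\to H_1$ and $T_j:H_2\to H_2$ be mappings, and let $A_k:H_1\to H_2$ be bounded linear operators. The *generalized split system of common fixed-point problem* (GSSCFP) asks for

$$\bar x\in\bigcap_{i=1}^N F(U_i)\quad\text{with}\quad A_k\bar x\in\bigcap_{j=1}^M F(T_j),\qquad k=1,\dots,R,\tag{1}$$

where $F$ denotes the fixed-point set. The case $N=M=R=1$ is due to Censor and Segal [3]. We measure accuracy by the domain and range residuals

$$r_1(x)=\max_i\|x-U_ix\|,\qquad r_2(x)=\max_{j,k}\|A_kx-T_jA_kx\|.$$

Gebrie and Bedane [7, Theorem 3.4] combined inertia with a norm-free step size of the type introduced by López et al. [11], and proved weak convergence for averaged mappings. For split problems, strong convergence can be obtained by shrinking projections [15, 18], and linear rates are known under regularity assumptions [2]. Without such assumptions, the usual Fejér inequality gives a best-iterate residual of order $n^{-1/2}$.

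Accelerated methods for a single mapping reach $O(1/n)$ or $o(1/n)$ [1, 6]. They can be applied to $\sum_i(I-U_i)+\sum_{j,k}A_k^*(I-T_j)A_k$. However, the norm of this sum controls only the squares of $r_1$ and $r_2$, so the resulting exponent is again $1/2$.

These sublinear estimates involve the operators $A_k$ only through their norms. In inverse problems the $A_k$ are usually compact, and for linear equations conjugate gradients are known to benefit from compactness [17]. We show that such a benefit persists for arbitrary nonexpansive mappings, and we determine its size.

Put $\mathbf A=(A_1,\dots,A_R):H_1\to H_2^R$. For a bounded operator $B$ with singular values $\sigma_j(B)$, put

$$\mathcal E_t(B)=\sup_{d\ge1}e^{-t/d}\big(\sigma_1(B)\cdots\sigma_d(B)\big)^{1/d},\qquad t>0.\tag{2}$$

This is the expression that describes the entropy numbers of diagonal operators [8]. When (1) is consistent, we obtain the following results.

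1. A norm-free method converges strongly, with $r_1(x_n)=o(n^{-1/2})$ and $r_2(x_n)=o(\mathcal E_{n/500}(\mathbf A)/\sqrt n)$, and explicit bounds hold (Theorem 3.4). The factor $\mathcal E_t(\mathbf A)$ never exceeds $\|\mathbf A\|$, and it tends to zero if the $A_k$ are compact.
2. Let $R=1$, $M=2$ and $\dim H_2=\infty$. For each $A$, every deterministic method has worst-case range residual at least a constant times $\mathcal E_{3n}(A)/\sqrt n$ (Theorem 3.6).
3. For metric projections, residuals of order $1/n$ and $\mathcal E_n(\mathbf A)/n$ can be reached in $O(n)$ iterations (Theorem 4.2).

To our knowledge, estimates of this kind for (1) are new.

The closest algorithmic ancestor is the inscribed ellipsoid method of Tarasov, Khachiyan and Erlikh [16], whose guarantee depends on the dimension. We replace its volume objective by a Gaussian relative entropy, as used in confidence-weighted learning [5], and couple it with shrinking projections. Related ideas are the spectral mistake bounds of [4] and the combination of subgradient and ellipsoid steps in [14]. The lower bound combines the bisection adversary of Nemirovski and Yudin [12] with the running maximum of Skorokhod's reflection map.

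Section 2 develops the geometric tools. Section 3 contains the algorithm, its convergence theorem and the lower bound. Applications and examples follow in Sections 4 and 5.

## 2 Preliminary

If $S$ is nonexpansive and $p\in F(S)$, expanding $\|Sy-p\|^2\le\|y-p\|^2$ gives

$$\langle y-Sy,\,y-p\rangle\ge\tfrac12\|y-Sy\|^2.\tag{3}$$

If $K$ is closed and convex and $z\in K$, then

$$\|z-P_Kx\|^2\le\|z-x\|^2-\|P_Kx-x\|^2.\tag{4}$$

**Definition 2.1** For a bounded linear operator $B$ on $H_1$, with values in a Hilbert space, let

$$\sigma_j(B)=\sup_{\dim V=j}\ \min_{x\in V,\ \|x\|=1}\|Bx\|,$$

with $\sigma_j(B)=0$ for $j>\dim H_1$. Write $\nu_d(B)=(\sigma_1(B)\cdots\sigma_d(B))^{1/d}$.

Both sequences are nonincreasing, and restriction to a subspace does not increase $\sigma_j$. The function $\mathcal E_t(B)$ is nonincreasing in $t$, and

$$e^{-t}\|B\|\le\mathcal E_t(B)\le\|B\|.$$

If $B$ is compact, then $\nu_d\to0$, so $\mathcal E_t(B)\to0$. For the identity of $H_1$ we have $\mathcal E_t(I)=e^{-t/\dim H_1}$, which equals $1$ in infinite dimension. Taking logarithms in (2) gives

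$$\sum_j\log_+\frac{\sigma_j(B)}{\kappa}\le t\qquad\text{whenever }\kappa>0\text{ and }\kappa\ge\mathcal E_t(B).\tag{5}$$

Let $\mathcal S$ be the set of positive definite self-adjoint operators $\Sigma$ on $H_1$ such that $\Sigma-I$ has finite rank. For $\Sigma\in\mathcal S$ put

$$\Psi(\Sigma)=\operatorname{tr}(\Sigma-I)-\log\det\Sigma\ge0.$$

**Definition 2.2** A *cut* is a triple $(g,b,\mu)$ with $g\in H_1\setminus\{0\}$, $b\in\mathbb R$ and $\mu>0$. A point $z$ *satisfies* it if $\langle g,z\rangle\le b$. A finite list $\mathcal L$ of cuts is *consistent* if some point satisfies all of them.

Fix a base point $q\in H_1$. For a consistent list $\mathcal L$ and $\tau>0$, consider

$$\begin{aligned}\phi_\tau(\mathcal L)=\min_{x\in H_1,\ \Sigma\in\mathcal S}\ &\frac{\|x-q\|^2}{\tau^2}+\Psi(\Sigma)\\ \text{subject to }\ &\langle g,\Sigma g\rangle^{1/2}\le\mu+\frac{b-\langle g,x\rangle}{\tau}\quad\text{for all }(g,b,\mu)\in\mathcal L.\end{aligned}\tag{6}$$

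The optimal $x$ is the *center* $c_\tau(\mathcal L)$.

Program (6) reduces to finite dimension. Let $V$ be the span of the normals $g$. Replace $x$ by its projection onto $q+V$, and $\Sigma$ by $P_V\Sigma P_V+P_{V^\perp}$. This preserves the constraints, and by Fischer's determinant inequality it does not increase the objective.

On $V$, the substitution $\Sigma=S^2$ with $S$ positive definite gives convex constraints and a strictly convex objective with compact sublevel sets. A point satisfying all cuts, together with a small $S$, is feasible. Hence the minimum is attained and the center is well defined. The empty list has center $q$ and value $0$. Adding cuts cannot decrease the value.

The next lemma shows that a cut through the center increases the value by an absolute constant, in any dimension.

**Lemma 2.3** *Let $\mathcal L'=\mathcal L\cup\{(g,b,\mu)\}$ be consistent, and suppose that $\langle g,c_\tau(\mathcal L)\rangle=b+\tau\mu$. Then*

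$$\phi_\tau(\mathcal L')\ge\phi_\tau(\mathcal L)+\tfrac18.$$

*Proof* Let $(x,\Sigma)$ and $(x',\Sigma')$ be the minimizers constructed above for $\mathcal L$ and $\mathcal L'$. We work on the span of the normals of $\mathcal L'$. By simultaneous diagonalization,

$$\Sigma=LL^*,\qquad\Sigma'=L\Lambda^2L^*,$$

with $L$ invertible and $\Lambda=\operatorname{diag}(\lambda_j)$, $\lambda_j>0$. Set

$$\bar x=\frac{x+x'}2,\qquad v=\frac{x'-x}{2\tau},\qquad E=\frac{I+6\Lambda+\Lambda^2}8,\qquad\bar\Sigma=LEL^*+\frac13\,v\otimes v.$$

The diagonal entries of $E$ satisfy $\lambda_j\le E_j\le(1+\lambda_j^2)/2$.

We first show that $(\bar x,\bar\Sigma)$ is feasible for $\mathcal L$. Take $(a,b_a,\mu_a)\in\mathcal L$ and write

$$\alpha=\|L^*a\|,\quad\beta=\|\Lambda L^*a\|,\quad u=\langle a,v\rangle,\quad s=\mu_a+\frac{b_a-\langle a,\bar x\rangle}\tau.$$

Feasibility of the two minimizers gives

$$s\ge\max\{\alpha-u,\ \beta+u\}=\frac{\alpha+\beta}2+\Big|u+\frac{\beta-\alpha}2\Big|.$$

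We have $(u+w)^2\ge u^2/3-w^2/2$ for all real $w$, and $\alpha\beta\ge\langle L^*a,\Lambda L^*a\rangle$. Therefore

$$s^2\ge\frac{\alpha^2+6\alpha\beta+\beta^2}8+\frac{u^2}3\ge\langle a,\bar\Sigma a\rangle,$$

which is the required constraint.

Next we estimate the objective. The parallelogram identity and the upper bound on $E_j$ give

$$\frac{\|\bar x-q\|^2}{\tau^2}+\operatorname{tr}\bar\Sigma\le\frac{\|x-q\|^2+\|x'-q\|^2}{2\tau^2}+\frac{\operatorname{tr}\Sigma+\operatorname{tr}\Sigma'}2-\frac23\|v\|^2.\tag{7}$$

Put $\xi=L^{-1}v$. The new constraint at $(x',\Sigma')$ reads

$$\|\Lambda L^*g\|\le-2\langle g,v\rangle=-2\langle\Lambda L^*g,\Lambda^{-1}\xi\rangle,$$

so $\sum_j\xi_j^2/\lambda_j^2\ge1/4$. Choose an index $i$ that minimizes $\lambda_i^2/E_i$. Since $E_j\ge\lambda_j$ for all $j$,

$$\begin{aligned}\frac{\det\bar\Sigma}{\sqrt{\det\Sigma\det\Sigma'}}&=\Big(1+\frac13\sum_j\frac{\xi_j^2}{E_j}\Big)\prod_j\frac{E_j}{\lambda_j}\ \ge\ \frac{E_i}{\lambda_i}+\frac{\lambda_i}{12}\\&=\frac34+\frac1{8\lambda_i}+\frac{5\lambda_i}{24}\ \ge\ \frac34+\sqrt{\frac5{48}}\ >\ e^{1/16}.\end{aligned}$$

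Together with (7) and feasibility, this yields

$$\phi_\tau(\mathcal L)\le\tfrac12\big(\phi_\tau(\mathcal L)+\phi_\tau(\mathcal L')\big)-\tfrac1{16}.\qquad\square$$

**Lemma 2.4** *If $z$ satisfies all cuts of $\mathcal L$ and $0<\tau\le\tau'$, then*

$$\sqrt{\phi_\tau(\mathcal L)}\le\sqrt{\phi_{\tau'}(\mathcal L)}+\|z-q\|/\tau.$$

*Proof* Let $(x',\Sigma')$ be optimal for $\tau'$, and put $x=(\tau/\tau')x'+(1-\tau/\tau')z$. For every cut,

$$\frac{b-\langle g,x\rangle}\tau\ge\frac{b-\langle g,x'\rangle}{\tau'},$$

so $(x,\Sigma')$ is feasible for $\tau$. Also $\|x-q\|/\tau\le\|x'-q\|/\tau'+\|z-q\|/\tau$. The triangle inequality in $\mathbb R^2$ completes the proof. $\square$

The singular values enter through the next lemma. Put

$$[g]_t=\sup\{\langle g,h\rangle:\ \|h\|\le\mathcal E_t(I),\ \|\mathbf Ah\|\le\mathcal E_t(\mathbf A)\}.$$

**Lemma 2.5** *Suppose that $z$ satisfies all cuts of $\mathcal L$, and that $\mu\ge[g]_t$ for each $(g,b,\mu)\in\mathcal L$. Then*

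$$\phi_\tau(\mathcal L)\le\|z-q\|^2/\tau^2+4t.$$

*Proof* Let $V$ be the span of the normals. Choose an orthonormal basis $(e_j)$ of $V$ such that the vectors $\mathbf Ae_j$ are orthogonal, with nonincreasing norms $\sigma_j'\le\sigma_j(\mathbf A)$. Put $\zeta_j=1$ if $\sigma_j'\le\mathcal E_t(\mathbf A)$, and $\zeta_j=\mathcal E_t(\mathbf A)/\sigma_j'$ otherwise. Define $Se_j=\mathcal E_t(I)\zeta_je_j$, and let $S=I$ on $V^\perp$.

For a unit vector $h\in V$ we have $\|Sh\|\le\mathcal E_t(I)$ and $\|\mathbf ASh\|\le\mathcal E_t(\mathbf A)$. Thus $\|Sg\|\le[g]_t\le\mu$ for every cut, and $(z,S^2)$ is feasible. Since $S\le I$, (5) gives

$$\Psi(S^2)\le2\dim V\,\log\frac1{\mathcal E_t(I)}+2\sum_j\log\frac1{\zeta_j}\le4t.\qquad\square$$

## 3 Main result

We use the following assumptions. They are weaker than those of [7], since averaged mappings are nonexpansive.

- **(A1)** Each $U_i$ is nonexpansive.
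- **(A2)** Each $T_j$ is nonexpansive.
- **(A3)** Each $A_k$ is bounded and linear.
- **(A4)** The solution set $\Gamma$ of (1) is nonempty.

The set $\Gamma$ is then closed and convex.

**Algorithm 3.1** Choose any $x_0\in H_1$ and any $\varrho>0$. For $\ell\in\mathbb Z$ put $\omega_\ell=(\ell^2+3)2^\ell\varrho$. Start with $K=H_1$ and $m=1$.

**STEP 1.** Begin stage $m$ with $t=2^m$, level $\ell=-m$, base point $q=P_Kx_0$ and $\mathcal L=\emptyset$.

**STEP 2.** Put $\tau=\omega_\ell/\sqrt t$ and $y=c_\tau(\mathcal L)$. Evaluate $r_1(y)$ and $r_2(y)$, and let $i$ and $(j,k)$ attain the respective maxima.

**STEP 3.** If $r_1(y)>2\tau\mathcal E_t(I)$, form a *domain cut* from

$$g=\frac{y-U_iy}{r_1(y)},\qquad\delta=\frac{r_1(y)}2.$$

Otherwise call $y$ a *candidate*. If a candidate has $r_2(y)=0$, go to STEP 6. If it has $r_2(y)>0$, form a *range cut* from

$$g=\frac{A_k^*(I-T_j)A_ky}{r_2(y)},\qquad\delta=\frac{r_2(y)}2.$$

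**STEP 4.** Put $b=\langle g,y\rangle-\delta$. Append $(g,b,\delta/\tau)$ to $\mathcal L$, and replace $K$ by $K\cap\{x:\langle g,x\rangle\le b\}$. Replace $\ell$ by the least integer $\ell'\ge\ell$ with $\|P_Kx_0-q\|\le2^{\ell'}\varrho$.

**STEP 5.** If $\phi_{\omega_\ell/\sqrt t}(\mathcal L)\le5t$, return to STEP 2.

**STEP 6.** Output a candidate $\hat x_m$ of this stage with the smallest $r_2$. Increase $m$ by one and return to STEP 1.

An *iteration* begins with each execution of STEP 2. We write $x_n$ for the most recent output after $n$ iterations, and $x_n=x_0$ before the first output.

**Remark 3.2** An iteration evaluates each $U_i$, each $A_k$ and each $T_jA_k$ once, and applies at most one adjoint. This is no more than an iteration of [7]. No norm, singular value or averagedness constant is used. The price is memory: computing $c_\tau(\mathcal L)$ and $P_Kx_0$ requires convex programs in the span of the stored normals. We assume that these are solved exactly.

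Let $D=\operatorname{dist}(x_0,\Gamma)$, and let $\ell_*$ be the least integer $\ell\ge0$ with $D\le2^\ell\varrho$. Note that $\omega_\ell$ is increasing in $\ell$ and tends to $0$ as $\ell\to-\infty$.

**Lemma 3.3** *Algorithm 3.1 is well defined, and stage $m$ has at most $121\cdot2^m+\ell_*$ iterations. Let $q_m$ be its base point, $\ell_m$ its final level, and $t=2^m$. Then $\ell_m\le\ell_*$ and*

$$\|\hat x_m-q_m\|\le\sqrt5\,\omega_{\ell_m},\qquad r_1(\hat x_m)\le\frac{2\omega_{\ell_m}\mathcal E_t(I)}{\sqrt t},\qquad r_2(\hat x_m)\le\frac{2\omega_{\ell_m}\mathcal E_t(\mathbf A)}{\sqrt t}.\tag{8}$$

*Proof* By (3), each cut has $\langle g,y-p\rangle\ge\delta>0$ for all $p\in\Gamma$. Hence $g\ne0$, the lists are consistent, and $\Gamma\subset K$ throughout. By (4), $\|P_Kx_0-q\|\le D$, so the level never exceeds $\ell_*$. Moreover, at STEP 2 and STEP 5 the point $z=P_Kx_0$ satisfies all current cuts, and

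$$\frac{\|z-q\|}{\omega_\ell/\sqrt t}\le\frac{\sqrt t}{\ell^2+3}.\tag{9}$$

*Length of the stage.* Let $\phi$ be the value of (6) for the current list and level. Initially $\phi=0$, and $\phi\le5t$ at the start of every iteration. An iteration that adds a cut and keeps the level increases $\phi$ by at least $1/8$, by Lemma 2.3.

Suppose instead that an iteration raises the level from $\ell$. Apply Lemma 2.4 and (9) to the list before the new cut, and then add that cut. This shows that $\sqrt\phi$ decreases by at most $\sqrt t/(\ell^2+3)$. Hence $\phi$ decreases by at most $2\sqrt5\,t/(\ell^2+3)$. Each level is left at most once, so the total decrease in the stage is at most

$$2\sqrt5\,t\sum_{\ell\in\mathbb Z}\frac1{\ell^2+3}\le2\sqrt5\Big(\frac13+\frac\pi{\sqrt3}\Big)t<10t.$$

Thus any iteration of the stage is preceded by at most $8(5t+10t)=120t$ iterations that keep the level, and by at most $m+\ell_*$ that raise it. The bound on the length follows from $m+1\le2^m$.

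*Quality of the output.* Every point $y$ of the stage satisfies

$$\|y-q\|^2\le\tau^2\phi\le5\omega_{\ell_m}^2.$$

Every candidate satisfies the second bound in (8). It remains to find a candidate that satisfies the third. This is immediate if the stage ends in STEP 3.

Otherwise the final value exceeds $5t$. By (9) and Lemma 2.5, some cut has $\mu<[g]_t$. A domain cut has $\|g\|=1$ and $\mu>\mathcal E_t(I)\ge[g]_t$, so this cut is a range cut. For a range cut, $\langle g,h\rangle\le\|\mathbf Ah\|$, and hence $[g]_t\le\mathcal E_t(\mathbf A)$. If it was made at the candidate $y$ with scale $\tau$, then

$$r_2(y)=2\tau\mu\le2\omega_{\ell_m}\mathcal E_t(\mathbf A)/\sqrt t.\qquad\square$$

**Theorem 3.4** *Under (A1)–(A4), the sequence $\{x_n\}$ generated by Algorithm 3.1 converges strongly to $P_\Gamma x_0$. Moreover, there are numbers $\Omega_n\le\omega_{\ell_*}$ with $\Omega_n\to0$ such that, for all $n\ge\max\{500,32\ell_*^2\}$,*

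$$r_1(x_n)\le45\,\Omega_n\frac{\mathcal E_{n/500}(I)}{\sqrt n},\qquad r_2(x_n)\le45\,\Omega_n\frac{\mathcal E_{n/500}(\mathbf A)}{\sqrt n}.\tag{10}$$

*In particular, $\Omega_n\le3\varrho$ if $D\le\varrho$, and $\Omega_n\le2(\ell_*^2+3)D$ otherwise.*

*Proof* The sets $K$ decrease and contain $\Gamma$. Hence $\|q_m-x_0\|$ is nondecreasing and bounded by $D$. By (4), $\{q_m\}$ is a Cauchy sequence. Its limit $q_\infty$ satisfies $\|q_\infty-x_0\|\le D$.

Again by (4), throughout stage $m$ we have

$$\|P_Kx_0-q_m\|\le\Delta_m:=\big(\|q_{m+1}-x_0\|^2-\|q_m-x_0\|^2\big)^{1/2},$$

and $\Delta_m\to0$. The rule in STEP 4 gives $2^{\ell_m}\varrho\le\max\{2^{-m}\varrho,2\Delta_m\}$. Therefore $\ell_m\to-\infty$ and $\omega_{\ell_m}\to0$.

By (8), $\hat x_m\to q_\infty$ and both residuals tend to zero. The residuals are continuous, so $q_\infty\in\Gamma$. Since $\|q_\infty-x_0\|\le D$, we conclude that $q_\infty=P_\Gamma x_0$. Every stage is finite, so $x_n\to P_\Gamma x_0$.

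Now let $n\ge\max\{500,32\ell_*^2\}$, and choose $m\ge1$ with $250\cdot2^m\le n<500\cdot2^m$. Then $\ell_*\le4\cdot2^{m/2}$, and also $m\le2\cdot2^{m/2}$. By Lemma 3.3, the first $m$ stages take at most

$$242\cdot2^m+m\ell_*\le250\cdot2^m\le n$$

iterations. Thus $x_n=\hat x_{m'}$ for some $m'$ with $2^{m'}>n/500$. Take $\Omega_n=\omega_{\ell_{m'}}$. Then (10) follows from (8) and $2\sqrt{500}<45$. $\square$

**Corollary 3.5** *Under (A1)–(A4), the iterates of Algorithm 3.1 satisfy $r_1(x_n)=o(n^{-1/2})$ and $r_2(x_n)=o(n^{-1/2})$. In addition:*

1. *If $\sigma_j(\mathbf A)=O(j^{-\alpha})$ with $\alpha>0$, then $r_2(x_n)=o(n^{-1/2-\alpha})$.*
2. *If the $A_k$ are Hilbert–Schmidt, then $r_2(x_n)=o(1/n)$.*
3. *If $\sigma_j(\mathbf A)=O(e^{-aj})$ with $a>0$, then $r_2(x_n)=o\big(e^{-\sqrt{an/250}}\big)$.*
4. *If $\mathbf A$ has finite rank $d\ge1$, then $r_2(x_n)=o(e^{-n/(500d)})$.*

*Proof* The general statement follows from $\mathcal E_t(B)\le\|B\|$. In cases 1–3, $\nu_d(\mathbf A)$ is $O(d^{-\alpha})$, $O(d^{-1/2})$ and $O(e^{-ad/2})$, respectively. Case 2 uses the arithmetic–geometric mean inequality. Maximizing in (2) shows that $\mathcal E_t(\mathbf A)$ is $O(t^{-\alpha})$, $O(t^{-1/2})$ and $O(e^{-\sqrt{2at}})$, respectively. In case 4, $\mathcal E_t(\mathbf A)\le\|\mathbf A\|e^{-t/d}$. $\square$

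We next show that the worst-case range estimate is sharp for each individual operator, even if that operator is completely known and the mappings are $\frac12$-averaged.

**Theorem 3.6** *Let $\dim H_2=\infty$, let $A:H_1\to H_2$ be a nonzero bounded linear operator, and let $\varrho>0$ and $n\ge1$. Consider (1) with $N=R=1$, $U_1=I$, $A_1=A$ and $M=2$. Suppose a deterministic method knows $A$ and $\varrho$, evaluates $T_1,T_2$ at $n$ adaptively chosen points of $H_2$, and returns $x\in H_1$. Then there are firmly nonexpansive $T_1,T_2$ for which (1) has a solution of norm at most $\varrho$ and*

$$r_2(x)\ge\frac{\varrho\,\mathcal E_{3n}(A)}{180\sqrt n}.$$

*Proof* Choose $d\in\{1,\dots,n\}$ maximizing $9^{-n/d}\nu_d(A)$. Since $\nu_{d'}\le\nu_n$ for $d'>n$,

$$9^{-n/d}\nu_d(A)\ge\mathcal E_{3n}(A)/9.\tag{11}$$

Take the singular value decomposition of $A$ on a sufficiently large finite-dimensional subspace. By Definition 2.1, this gives orthonormal systems $e_1,\dots,e_d$ and $f_1,\dots,f_d$ with $Ae_i=s_if_i$ and $s_i\ge\sigma_i(A)/2>0$. Choose a unit vector $f_0$ orthogonal to $f_1,\dots,f_d$. Write $y_i=\langle y,f_i\rangle$, and set

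$$T_2y=y-y_0f_0,\qquad w_i=\frac{\varrho s_i}{3\sqrt d}.$$

*Construction of $T_1$.* We maintain numbers $c_i$ and $\lambda_i$, initially $0$ and $1$, and the functions

$$\psi_i(y)=\lambda_i(\lambda_iw_i+|y_i-c_i|),\qquad i=1,\dots,d.$$

Let $y^1,\dots,y^n$ be the queries, and put $y^{n+1}=Ax$. When $y^j$ arrives, choose $i$ maximizing $\psi_i(y^j)$, and choose $\varsigma\in\{-1,1\}$ with $\varsigma(y^j_i-c_i)\ge0$. Define the affine function

$$u_j(y)=y_0+\lambda_i\big(\lambda_iw_i+\varsigma(y_i-c_i)\big).$$

Then replace $c_i$ by $c_i-2\varsigma\lambda_iw_i$, and afterwards $\lambda_i$ by $\lambda_i/3$.

In terms of the old parameters, the new $\psi_i$ is at most $\frac{\lambda_i}3\big(\frac73\lambda_iw_i+|y_i-c_i|\big)$. So each $\psi_i$ decreases pointwise, and

$$u_l(y^j)\le u_j(y^j)\qquad\text{for }l>j.\tag{12}$$

Put $v_0=0$, $v_j=\max\{0,u_1,\dots,u_j\}$ and $a_j=v_j-v_{j-1}\ge0$. Define

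$$G(y)=\sum_{j=1}^{n+1}a_j(y)\nabla u_j,\qquad T_1=I-\tfrac49G.$$

By (12), $a_l(y^j)=0$ for $l>j$. Hence $T_1y^j$ depends only on $u_1,\dots,u_j$. Each query can therefore be answered when it arrives, consistently with the final mapping.

*Firm nonexpansiveness.* Let $\Delta$ denote the difference of values at two points. From $a_j\ge0$, $v_j\ge u_j$ and $a_j(v_j-u_j)=0$ we get $\Delta a_j\,\Delta u_j\ge\Delta a_j\,\Delta v_j$. Therefore

$$\langle\Delta G,\Delta y\rangle\ge\sum_j\Delta a_j\,\Delta v_j=\tfrac12\sum_j(\Delta a_j)^2+\tfrac12(\Delta v_{n+1})^2.$$

The $f_0$-component of $G$ is $v_{n+1}$. The successive slopes in any other coordinate have absolute values $1,\frac13,\frac19,\dots$. The Cauchy–Schwarz inequality thus gives

$$\|\Delta G\|^2\le\tfrac98\sum_j(\Delta a_j)^2+(\Delta v_{n+1})^2.$$

It follows that $\frac49G$, and hence $T_1$, is firmly nonexpansive. So is the orthogonal projection $T_2$.

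*Consistency.* With the final values of the $c_i$, put $p=\sum_i(c_i/s_i)e_i$. Since $|c_i|\le3w_i$, we have $\|p\|\le\varrho$. When $u_j$ is defined, the chosen $c_i$ moves by $-2\varsigma\lambda_iw_i$, and all its later moves total at most $\lambda_iw_i$. Hence $u_j(Ap)\le0$ for every $j$. Thus $G(Ap)=0$ and $T_2Ap=Ap$, so $p\in\Gamma$.

*The residual.* Each of the first $n$ updates divides $\prod_i\lambda_i^2w_i$ by $9$. At $y=Ax$ we therefore have $u_{n+1}(y)\ge y_0+\varepsilon$, where, by (11),

$$\varepsilon=9^{-n/d}(w_1\cdots w_d)^{1/d}\ge\frac{\varrho\,\mathcal E_{3n}(A)}{54\sqrt n}.$$

Since $\|G(y)\|\ge v_{n+1}(y)\ge u_{n+1}(y)$,

$$r_2(x)\ge\max\big\{|y_0|,\ \tfrac49(\varepsilon-|y_0|)\big\}\ge\tfrac4{13}\varepsilon\ge\frac{\varrho\,\mathcal E_{3n}(A)}{180\sqrt n}.\qquad\square$$

In the setting of Theorem 3.6, for $n\ge500$, the best possible worst-case range residual therefore lies between

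$$\frac{\varrho\,\mathcal E_{3n}(A)}{180\sqrt n}\qquad\text{and}\qquad\frac{135\,\varrho\,\mathcal E_{n/500}(A)}{\sqrt n}.$$

If $\sigma_j(A)\asymp j^{-\alpha}$, both bounds have order $\varrho\,n^{-1/2-\alpha}$.

## 4 Application

### 4.1 Split systems of minimization, inclusion and equilibrium problems

Proximal mappings, resolvents of maximal monotone operators, and the equilibrium resolvents used in [7, Section 4] are firmly nonexpansive. Theorem 3.4 and Corollary 3.5 therefore apply to each consistent split system treated there. They give strong convergence to the solution nearest to $x_0$, together with the bounds (10) for the proximal or resolvent residuals.

### 4.2 Generalized multiple-set split feasibility problem

Let $U_i=P_{C_i}$ and $T_j=P_{Q_j}$ for closed convex sets $C_i,Q_j$, and assume (A3) and (A4). Here Nesterov's method [13] gives a range residual of order $\|\mathbf A\|D/n$. We show that $\|\mathbf A\|$ can again be replaced by $\mathcal E_n(\mathbf A)$. The coupling of momentum with cuts follows accelerated level methods [10]. The idea of enlarging a low-rank model only when it fails a test is taken from [9].

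For tolerances $\varepsilon_1,\varepsilon_2>0$ put

$$f(x)=\frac1{2N\varepsilon_1^2}\sum_i\operatorname{dist}(x,C_i)^2+\frac1{2M\varepsilon_2^2}\sum_{j,k}\operatorname{dist}(A_kx,Q_j)^2,\qquad W=\frac I{\varepsilon_1^2}+\frac{\mathbf A^*\mathbf A}{\varepsilon_2^2}.$$

The function $f$ is convex, vanishes on $\Gamma$, and satisfies

$$f(y+h)\le f(y)+\langle\nabla f(y),h\rangle+\tfrac12\langle h,Wh\rangle.\tag{13}$$

For a finite-dimensional subspace $Z\subset H_2^R$ put

$$W_Z=\varepsilon_1^{-2}I+\varepsilon_2^{-2}\mathbf A^*P_Z\mathbf A\le W.$$

If the images under $\mathbf A^*$ of an orthonormal basis of $Z$ are stored, applying $W_Z^{-1}$ needs only a finite linear system.

**Algorithm 4.1** Choose $x_0$ and an integer $t\ge1$. Set $x=q=x_0$, $\tau=\varepsilon_1\sqrt t$, $\mathcal L=\emptyset$ and $Z=\{0\}$. Repeat the following steps while $f(x)>1$.

**STEP 1.** Compute

$$\alpha=\min\Big\{1,\frac{\sqrt{f(x)}}{8t}\Big\},\qquad c=c_\tau(\mathcal L),\qquad y=(1-\alpha)x+\alpha c,$$

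$$g=\nabla f(y),\qquad h=W_Z^{-1}g,\qquad\gamma=\langle g,h\rangle^{1/2}.$$

**STEP 2.** Perform the first applicable action.

- (a) If $\langle h,Wh\rangle>4\gamma^2$, replace $Z$ by $Z+\mathbb R\mathbf Ah$.
- (b) If $f(y-h/4)\le(1-\alpha/2)f(x)$, replace $x$ by $y-h/4$.
- (c) Otherwise append $\big(g,\ \langle g,c\rangle-\sqrt{2t}\,\gamma,\ \sqrt2\,\gamma/\varepsilon_1\big)$ to $\mathcal L$.

Each iteration uses each $P_{C_i}$, $P_{Q_j}A_k$, $A_k$ and $A_k^*$ a bounded number of times.

**Theorem 4.2** *If $\varepsilon_1\ge D/t$ and $\varepsilon_2\ge\varepsilon_1\mathcal E_t(\mathbf A)$, then Algorithm 4.1 stops within $78t$ iterations, at a point $x$ with*

$$r_1(x)\le\sqrt{2N}\,\varepsilon_1,\qquad r_2(x)\le\sqrt{2M}\,\varepsilon_2.$$

*Proof* The residual bounds follow from $f(x)\le1$. We count the three actions separately. Put $B=(\varepsilon_1/\varepsilon_2)\mathbf A$, so that $\mathcal E_t(B)\le1$.

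*Action (a).* Write $J=\varepsilon_1^2W_Z=I+B^*P_ZB$. The test says that

$$\|(I-P_Z)Bh\|^2>3\langle h,Jh\rangle.$$

Let $u$ be the unit vector along $(I-P_Z)Bh$. The update multiplies $\det J$ by

$$1+\langle B^*u,J^{-1}B^*u\rangle\ge1+\frac{\langle u,Bh\rangle^2}{\langle h,Jh\rangle}>4.$$

After $k$ such updates, (5) gives

$$4^k\le\det J\le\prod_{j\le k}\big(1+\sigma_j(B)^2\big)\le2^ke^{2t}.$$

Hence $k\le3t$.

*Action (b).* By (13) at $P_\Gamma x_0$ and $\|B\|\le e^t$, we have $f(x_0)\le t^2e^{2t}$. An update with $\alpha=1$ starts from $f(x)\ge64t^2$ and at least halves $f(x)$, so there are at most $3t$ of these. An update with $\alpha<1$ either makes $f(x)=0$ or increases $f(x)^{-1/2}$ by at least

$$\tfrac\alpha4f(x)^{-1/2}=\frac1{32t}.$$

At most $32t$ of these occur before the algorithm stops.

*Action (c).* Here (13) gives $f(y-h/4)\le f(y)-\gamma^2/8$. For $p\in\Gamma$, convexity gives

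$$f(y)\le(1-\alpha)f(x)+\alpha\langle g,c-p\rangle.$$

Since the test in (b) failed and $f(x)/\alpha\ge8t$,

$$\langle g,c-p\rangle>\frac{f(x)}2+\frac{\gamma^2}{8\alpha}\ge\frac\gamma2\sqrt{\frac{f(x)}\alpha}\ge\sqrt{2t}\,\gamma.$$

Thus $g\neq0$, and every $p\in\Gamma$ satisfies the new cut. Its third entry $\mu$ has $\tau\mu=\sqrt{2t}\,\gamma$, so Lemma 2.3 applies.

If $\|h'\|\le1$ and $\|\mathbf Ah'\|\le\mathcal E_t(\mathbf A)$, then

$$\langle g,h'\rangle\le\gamma\langle h',Wh'\rangle^{1/2}\le\sqrt2\,\gamma/\varepsilon_1.$$

Hence $[g]_t\le\mu$. Lemma 2.5 now gives $\phi_\tau(\mathcal L)\le D^2/\tau^2+4t\le5t$ at all times. So action (c) occurs at most $40t$ times.

The total is at most $3t+35t+40t=78t$. $\square$

Only the tolerances need to be supplied. The cuts are valid for every $t$, and the hypotheses of Theorem 4.2 persist when $t$ increases. One may therefore try $t=1,2,4,\dots$, stopping each run after $78t$ iterations. If some integer $t_*$ satisfies the hypotheses, this takes at most $312t_*$ iterations. We make no optimality claim for Theorem 4.2.

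## 5 Examples

The following comparisons are analytical. No numerical experiments are reported.

**Example 5.1** The method of [7] need not benefit from low rank. Let $H_1=H_2=\mathbb R^2$, $N=M=R=1$ and $U=A=I$. Let $T=\frac12(I+Q)$, where $Q$ is the rotation by $2\varphi$ and $0<\varphi<\pi/2$.

With the admissible parameters $\theta=0$ and $\rho_n=1$, Algorithm 3.1 of [7] simply iterates $T$. From a unit vector, its residual after $n$ steps is $\sin\varphi\cos^n\varphi$. For $\sin^2\varphi=1/(n+1)$ this is at least $(e(n+1))^{-1/2}$.

In contrast, Theorem 3.4 with $\varrho=1$ gives $r_2(x_n)\le135\,e^{-n/1000}/\sqrt n$ for all $n\ge500$, uniformly in $\varphi$.

**Example 5.2** Let $H_1=H_2=L^2(0,1)$, $R=1$ and $(Ax)(s)=\int_0^sx(u)\,du$. Then $\sigma_j(A)=2/((2j-1)\pi)$. For every consistent system of nonexpansive mappings, Algorithm 3.1 gives

$$r_1(x_n)=o(n^{-1/2}),\qquad r_2(x_n)=o(n^{-3/2}).$$

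By Theorem 3.6, no deterministic method has a better worst-case range exponent than $3/2$ on this class. For metric projections, Theorem 4.2 reaches $r_1=O(n^{-1})$ and $r_2=O(n^{-2})$ in $O(n)$ iterations.

## Conclusions

For the consistent problem (1), weak convergence for averaged mappings can be strengthened to strong convergence for nonexpansive mappings, with a range residual that adapts to the unknown singular values of the linear operators. For one operator into an infinite-dimensional space and two range mappings, this dependence is optimal among deterministic methods, up to absolute constants in the factor and the index. The proofs use stored cuts and exact solutions of finite-dimensional subproblems. We leave open how far this memory and arithmetic cost can be reduced.
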